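# Spatial Copulas Parameterized by a Correlation Function Are Factor Copulas

Claude

*Autonomous unpublished manuscript*

**Abstract**

Many non-Gaussian copula models in geostatistics take a correlation function as input, and their copula at a finite set of locations depends only on the resulting correlation matrix. We determine all such models that accept every stationary correlation function on $\mathbb R^d$, for a single value of $d$. It is enough to accept the nonnegative ones with finite range. Although no latent structure is assumed, each model is a pointwise function of a common factor, a nugget, and independent Gaussian processes whose correlation functions are integer powers of the input. Tail dependence can come only from the common factor. A tail dependence coefficient $\lambda$ at correlation $\rho\ge0$ forces a coefficient of at least $\lambda^{(1+\rho)/(1-\rho)}$ between uncorrelated locations, and we find the exact set of attainable pairs of coefficients. Hence every tail dependent model of this kind is non-ergodic.

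**Some key words:** common factor; ergodicity; Kolmogorov consistency; non-Gaussian random field; tail dependence.

**Short title:** Spatial Copulas Are Factor Copulas

## 1 Introduction

The normal copula is convenient for spatial data because it turns any correlation function into a random field. Its main defects are reflection symmetry and the absence of tail dependence. Replacing it is difficult, since the copulas at different sets of locations must be consistent under marginalization. Bücher and Klein (2026) review the constructions that meet this requirement.

Krupskii, Huser and Genton (2018) proposed the copula of the process
$$W(\mathbf s)=Z(\mathbf s)+V_0,\qquad \mathbf s\in\mathbb R^d,\tag{1}$$
where $Z$ is Gaussian and $V_0$ is an independent factor shared by all locations. This model accepts any correlation function, and an exponential factor gives it tail dependence. As its authors pointed out, dependence then persists at all distances and the process is not ergodic, so their inference relies on replicates. They left the removal of this limitation to future work.

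The same limitation is found in random scale models (Huser, Opitz and Thibaud, 2017; Huser and Wadsworth, 2019), location-scale mixtures (Dell'Oro, Gaetan and Opitz, 2026), neural factor copulas (Nag, Gunawan and Klein, 2026) and the max-stable processes of Schlather (2002) and Opitz (2013). The chi-squared copula of Bárdossy (2006) and the Clayton-like copula of Bevilacqua, Alvarado and Caamaño-Carrillo (2024) avoid it, but are tail independent. Models with local tail dependence need further geometric input, such as random sets, partitions or kernels (Huser and Davison, 2014; Morris et al., 2017; Krupskii and Huser, 2022). These facts concern individual constructions. They leave open whether some other family could be parameterized like the normal copula while being both tail dependent and ergodic.

We show that no such family exists, by finding all families that are parameterized in this way. Every one of them has the form
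$$U(\mathbf s)=f\big[V_0,\{Z^{k,l}(\mathbf s)\}_{k,l\ge1},\varepsilon(\mathbf s)\big].\tag{2}$$
Here $V_0$ is a common factor, $\varepsilon$ is a nugget, and the $Z^{k,l}$ are independent Gaussian processes with correlation functions $\rho^k$. The function $f$ does not depend on the input $\rho$. Thus Gaussian processes and common factors are the only ingredients available, apart from a nugget. Model (1) also turns out to be extremal in this class.

The closest earlier results are characterizations under rotational symmetry. Schoenberg (1942) described the invariant covariance functions on the Hilbert sphere. Kano (1994) showed that consistent elliptical families are normal scale mixtures. Kallenberg (2005, Chapter 8) represented rotatable multilinear random functionals by multiple Wiener integrals. A model defined for all correlation matrices is essentially an invariant field on the Hilbert sphere, and we expect that this case of (2) could also be deduced from Kallenberg's theory. Stationary correlation functions, however, generate only mixtures of correlation matrices of rank at most two. The symmetry is then not available and has to be constructed. One step of the proof, Lemma 2, is a version of known decompositions of Gaussian polynomials, which are credited where it is stated.

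In Section 2 we give the representation and derive sharp bounds on tail dependence. Section 3 treats ergodicity and replicates, and Section 4 discusses the scope of the results. All proofs are in the Appendix.

## 2 The Common Factor Representation

### 2.1 Models and their structure

A correlation function is a continuous positive semidefinite kernel on $\mathbb R^d$ with unit diagonal. For a class $\mathcal R$ of such functions, let $\mathcal S_n$ be the set of nonsingular matrices $\{\rho(\mathbf s_i,\mathbf s_j)\}_{i,j\le n}$, where $\rho\in\mathcal R$ and the locations are arbitrary. Let $\bar{\mathcal S}_n$ be its closure. Closures and interiors are taken among symmetric matrices with unit diagonal.

A *model on $\mathcal R$* is a family of copulas $\{C_\Sigma:\Sigma\in\mathcal S_n,\ n\ge1\}$ with two properties.

- If $(U_1,\dots,U_n)\sim C_\Sigma$, then any distinct coordinates, taken in any order, have the copula indexed by the corresponding submatrix.
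- The map $\Sigma\mapsto C_\Sigma$ is weakly continuous on each $\mathcal S_n$.

We need $\mathcal R$ to be large enough. For vectors $y_1,\dots,y_N$, let $G(y_1,\dots,y_N)$ be the matrix with unit diagonal and off-diagonal entries $y_i^{\mathrm T}y_j$. We call a nonempty class $\mathcal R$ *rich* if the following hold for all $n$ and $N$.

**(R1)** The set $\bar{\mathcal S}_n$ is convex, and its interior is contained in $\mathcal S_n$.

**(R2)** If $x_1,\dots,x_n$ have Gram matrix in $\bar{\mathcal S}_n$ and $y_1,\dots,y_N\in\{0,x_1,\dots,x_n\}$, then $G(y_1,\dots,y_N)\in\bar{\mathcal S}_N$.

The second condition says that, in the limit, locations may be repeated and uncorrelated locations may be added.

**Proposition 1.** For every $d\ge1$, the class of stationary correlation functions on $\mathbb R^d$ is rich, and so is the class of all correlation functions. Both remain rich when restricted to functions that are nonnegative, of finite range, or both.

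Given an $n\times n$ correlation matrix $\Sigma$, let $\Sigma^{\circ k}$ be its entrywise $k$th power. Take independent vectors
$$(Z_1^{k,l},\dots,Z_n^{k,l})\sim N(\mathbf 0,\Sigma^{\circ k}),\qquad k,l\ge1,$$
and write $\mathbf Z_i=(Z_i^{k,l})_{k,l\ge1}$. We call $k$ the *weight* of the coordinate $Z_i^{k,l}$. Let $V_0,\varepsilon_1,\dots,\varepsilon_n$ be $U(0,1)$ variables, independent of each other and of these vectors. A uniform factor is no restriction, since it can encode any sequence of random variables.

**Theorem 1.** Let $\mathcal R$ be rich. A family of copulas $\{C_\Sigma\}$ is a model on $\mathcal R$ if and only if there is a measurable function $f$ such that, for all $n$ and all $\Sigma\in\mathcal S_n$, $C_\Sigma$ is the joint distribution of
$$U_i=f(V_0,\mathbf Z_i,\varepsilon_i),\qquad i=1,\dots,n.\tag{3}$$
The model has exactly one extension to a model on all nonsingular correlation matrices, and this extension is given by (3).

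From now on, all models are on rich classes and are identified with their extensions.

### 2.2 Tail properties and examples

Let $C_\rho$ be the bivariate copula of a model at correlation $\rho$, and let $C^{\mathrm N}_\rho$ be the normal copula. For $0<q<1$, define
$$\lambda_L^q(\rho)=C_\rho(q,q)/q,\qquad \lambda_L(\rho)=\lim_{q\to0}\lambda_L^q(\rho),$$
the latter when the limit exists. Write $F(u\mid V_0)=\mathrm{pr}(U_1\le u\mid V_0)$. Put $\psi_\rho(p)=C_\rho^{\mathrm N}(p,p)/p$ and $\psi_\rho(0)=0$, and let $\bar\psi_\rho$ be the least concave majorant of $\psi_\rho$ on $[0,1]$. We state results for the lower tail. Those for the upper tail follow on replacing $f$ by $1-f$.

**Theorem 2.** For every model and every $0\le\rho<1$, the following hold.

(a) For all $u_1,u_2\in[0,1]$,
$$C_\rho(u_1,u_2)\le \mathrm E\,C^{\mathrm N}_\rho\{F(u_1\mid V_0),F(u_2\mid V_0)\}.\tag{4}$$
Equality holds if $U_i$ depends only on $(V_0,Z_i^{1,1})$ and is nondecreasing in $Z_i^{1,1}$. If $C_0$ is the independence copula, then $C_\rho\le C_\rho^{\mathrm N}$ everywhere.

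(b) For all $0<q<1$,
$$\lambda_L^q(0)\le\lambda_L^q(\rho)\le\bar\psi_\rho\{\lambda_L^q(0)\}\le\{\lambda_L^q(0)\}^{(1-\rho)/(1+\rho)}.\tag{5}$$

(c) Conversely, if $0\le a\le1$ and $a\le b\le\bar\psi_\rho(a)$, then some model has $\lambda_L(0)=a$ and $\lambda_L(\rho)=b$. The exponent in (5) cannot be increased.

In particular, a model cannot be tail dependent at short distances and tail independent at long distances where the correlation has fallen to zero or to a small positive value. The bound is also of practical size. A coefficient of $0.5$ at correlation $0.5$ forces $\liminf_{q\to0}\lambda_L^q(\rho)\ge0.125$ at every $\rho\ge0$.

*Example 1:* Model (1) attains equality in (4), as do all Gaussian location-scale mixtures. By de Finetti's theorem, the law of $F(\cdot\mid V_0)$ is determined by the copulas at identity matrices. Hence, among all models that agree with (1) at uncorrelated locations, (1) has the largest bivariate copula at every positive correlation.

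*Example 2:* The Schlather and extremal-$t$ processes have the form (3). The factor encodes the Poisson points, and the $Z^{1,l}$ give the spectral functions. The well-known failure of these processes to reach independence is an instance of (5). No other choice of spectral functions can repair it while keeping the same parameterization.

*Example 3:* Suppose that the bivariate copulas are Clayton, Gumbel or Hüsler–Reiss copulas, with a parameter $\theta(\rho)$ that approaches independence as $\rho\downarrow0$. The first inequality in (5) gives tail independence at $\rho=0$, and the last then gives it at every $\rho\in(0,1)$. Hence no model has such bivariate copulas, unless they all equal the independence copula.

*Example 4:* The Brown–Resnick process with semivariogram $\gamma$ (Kabluchko, Schlather and de Haan, 2009) can be indexed by the correlation function $\rho=e^{-\gamma}$. Its upper tail coefficient $2\Phi\{-(\gamma/2)^{1/2}\}$ is positive and tends to zero with $\rho$. So some richness assumption is necessary. Theorem 2 shows that this family cannot be extended to all positive stationary correlation functions and their nonnegative limits.

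*Remark 1.* Weights larger than one are needed in (3). Consider the normal copulas with matrices $\Sigma^{\circ2}$. Here $C_0$ is the independence copula, so $\Phi^{-1}(U_1)$ is standard normal given $V_0$. The normal scores have correlation $\rho^2$. If $f$ used only weight one, they would therefore lie in the second Wiener chaos given $V_0$. This is impossible, because nonzero elements of that chaos have a positive fourth cumulant.

The representation also identifies the models that reproduce their input correlations. Unlike the result of Kano (1994), the next statement does not assume elliptical distributions.

**Proposition 2.** Let $X_i=f(V_0,\mathbf Z_i,\varepsilon_i)$ have finite positive variance, and suppose that $\mathrm{cor}(X_1,X_2)=\Sigma_{12}$ whenever $0<\Sigma_{12}<1$. Then $(X_i)$ has the law of $(c+RZ_i^{1,1})$, where $c$ is a constant and $R\ge0$ is a function of $V_0$. In particular, no model has Spearman's correlation equal to $\rho$ for all $\rho\in(0,1)$. The same is true of Kendall's $\tau$.

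## 3 Ergodicity and the Need for Replicates

If $f$ does not depend on $V_0$, then uncorrelated groups of locations are independent. By continuity, the field is then mixing whenever its correlation function is stationary and vanishes at infinity. Theorem 2 shows that such a model is tail independent. For tail dependent models we have the following result.

**Proposition 3.** Suppose that $\lambda_L(\rho)>0$ for some $\rho\in[0,1)$. Then, for all sufficiently small $q$,
$$\delta=q\big[\{\lambda_L^q(\rho)\}^{(1+\rho)/(1-\rho)}-q\big]>0,$$
and the following hold for every input correlation function.

(a) For any locations $\mathbf s_1,\dots,\mathbf s_n$,
$$\mathrm{var}\Big[n^{-1}\sum_{i=1}^n1\{U(\mathbf s_i)\le q\}\Big]\ge\delta.$$
Hence no stationary field produced by the model is ergodic.

(b) There is a field $U'$, obtained by changing only the distribution of the factor, that has continuous margins and satisfies $\mathrm{pr}\{U'(\mathbf s)\le q\}\ge q+\delta$. Its likelihood ratio with respect to $U$ is at most $2$ on any set of locations.

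With $K$ replicates, the likelihood ratio in (b) is at most $2^K$. If $K$ is fixed, an estimator of the marginal probability that converges to $q$ under $U$ therefore also converges to $q$ under $U'$. When the margins and the factor distribution are unknown, consistent estimation thus requires $K\to\infty$, however many locations are observed.

## 4 Discussion

We have shown that the common factor in (1), and the need for replicates that comes with it, follow from two requirements: tail dependence, and parameterization by an arbitrary stationary correlation function. A model with local tail dependence must either use information about the locations beyond their correlation matrix, or restrict the correlation functions that it accepts. The random set and nested constructions suggested by Krupskii, Huser and Genton (2018) take the first route. The Brown–Resnick process takes the second.

Proposition 1 does not cover models that are defined only for isotropic correlation functions in dimension $d\ge2$, and we do not know whether Theorem 1 holds for that class. It does apply when a model that accepts all stationary functions is used with an isotropic one, which is the usual situation. The classification of families parameterized by a variogram also remains open. Example 4 shows that the answer there must be different.

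## Appendix

Throughout, $I$ is the identity matrix and $E_{ij}$ has ones in positions $(i,j)$ and $(j,i)$ and zeros elsewhere. The matrices $I$ and $I+E_{ij}$, $i<j$, are the vertices of a full-dimensional simplex of symmetric matrices with unit diagonal.

Let $\mathfrak M\subset[0,1]^{\mathbb N}$ be the compact convex set of moment sequences of distributions on $[0,1]$. Moments of order zero are equal to one.

Let $\mu$ be the law of $\mathbf Z_1$, which is a product of standard normal laws. For a finitely supported multi-index $\nu$, the Hermite product $H_\nu(z)=\prod_{r,l}H_{\nu_{r,l}}(z^{r,l})$ has weight $\sum_{r,l}r\nu_{r,l}$. Let $\mathcal H_k$ be the closed span of the products of weight $k$, so that $L^2(\mu)=\bigoplus_{k\ge0}\mathcal H_k$. The functions in $\mathcal H_k$ that involve only coordinates of weight one form the usual $k$th Wiener chaos, $\mathcal W_k$.

For $0\le t<1$, let $T_t$ be the operator that multiplies $\mathcal H_k$ by $t^k$. Mehler's formula, applied in each coordinate, gives
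$$T_th(z)=\mathrm E\,h\big[\{t^kz^{k,l}+(1-t^{2k})^{1/2}Z_1^{k,l}\}_{k,l}\big].\tag{A.1}$$
In particular, $\mathrm E\{g(\mathbf Z_1)h(\mathbf Z_2)\}=\langle g,T_th\rangle$ when $\Sigma_{12}=t$.

### Proof of Proposition 1

Let $\mathcal R$ be one of the stated classes. It is convex. It is also closed under multiplication by the taper $w_L(\mathbf h)=\prod_{c=1}^d(1-|h_c|/L)_+$, which tends to one as $L\to\infty$.

Fix locations $\mathbf t_1,\dots,\mathbf t_N$ whose first coordinates $t_{11},\dots,t_{N1}$ are linearly independent over $\mathbb Q$. Let $\mathcal T$ be the convex set of matrices, singular or not, that $\mathcal R$ generates at these locations.

Suppose that $x_1,\dots,x_n$ have Gram matrix $\{\rho(\mathbf s_a,\mathbf s_b)\}$ with $\rho\in\mathcal R$, and let $y_1,\dots,y_N$ be as in (R2). We claim that $G(y_1,\dots,y_N)\in\bar{\mathcal T}$. By tapering, we may assume that $\rho$ has finite range. Put $\mathbf r_i=\mathbf s_a$ when $y_i=x_a$. When $y_i=0$, place $\mathbf r_i$ out of range of all the other points. Then $G(y_1,\dots,y_N)=\{\rho(\mathbf r_i,\mathbf r_j)\}$.

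If stationarity is not required, take a continuous map $g$ with $g(\mathbf t_i)=\mathbf r_i$. The functions $\rho\{g(\mathbf s),g(\mathbf s')\}w_L(\mathbf s-\mathbf s')$ belong to $\mathcal R$ and prove the claim.

In the stationary case, put $\rho_P(\mathbf h)=\sum_{\mathbf k\in\mathbb Z^d}\rho(\mathbf h+P\mathbf k)$. This function has nonnegative Fourier coefficients. For large $P$ it is a correlation function that agrees with $\rho$ at every $\mathbf r_i-\mathbf r_j$. By Kronecker's theorem, applied in each coordinate, we can choose $\boldsymbol\omega\in\mathbb R^d$ so that every $t_{i1}\boldsymbol\omega$ is arbitrarily close to $\mathbf r_i$ modulo $P\mathbb Z^d$. The functions $\rho_P(h_1\boldsymbol\omega)w_L(\mathbf h)$ belong to $\mathcal R$ and prove the claim.

The claim shows that $\bar{\mathcal T}$ contains $\mathcal S_N$, $I$ and all the $I+E_{ij}$. It therefore has a nonempty interior, which lies in $\mathcal T$ by convexity. An interior point can be written as $(1-\epsilon)\Sigma'+\epsilon I$ with $\Sigma'\in\bar{\mathcal T}$ and $\epsilon>0$. It is therefore nonsingular and belongs to $\mathcal S_N$. Thus $\bar{\mathcal S}_N=\bar{\mathcal T}$ and (R1) holds. The claim and a passage to the limit give (R2). $\Box$

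### Proof of Theorem 1

The first lemma builds a rotation invariant field from a model.

**Lemma 1.** For a model on a rich class, there are power series $\kappa_j(t)=\sum_ka_{jk}t^k$, with $a_{jk}\ge0$ and $\sum_ka_{jk}\le1$, that have the following property. For each $m\ge2$ there is an $\mathfrak M$-valued random field $Y=(Y_j)_{j\ge1}$ on the unit sphere of $\mathbb R^m$ such that:

(i) the law of $Y$ is invariant under $SO(m)$;

(ii) $\mathrm E\{Y_j(x)Y_j(x')\}=\kappa_j(x^{\mathrm T}x')$;

(iii) if $n<m$ and $x_1,\dots,x_n$ have Gram matrix $\Sigma\in\mathcal S_n$, then $\mathrm E\prod_iY_{j_i}(x_i)=\int\prod_iu_i^{j_i}\,\mathrm dC_\Sigma$ for all $j_1,\dots,j_n$.

*Proof. Step 1: a field on a simplex.* Call a basis $x_1,\dots,x_m$ of $\mathbb R^m$ *admissible* if its Gram matrix is in $\bar{\mathcal S}_m$. Orthonormal bases are admissible by (R2). For an admissible basis, put
$$\Delta^+=\Big\{\sum_at_ax_a:\ t_1>0,\ t_2,\dots,t_m\ge0,\ \sum_at_a<1\Big\}.$$

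Let $y_1,\dots,y_N\in\Delta^+$, with repetitions allowed. Take independent random vectors $\xi_i\in\{0,x_1,\dots,x_m\}$ with $\mathrm E\xi_i=y_i$. Each takes the values $0$ and $x_1$ with positive probability, and
$$G(y_1,\dots,y_N)=\mathrm E\,G(\xi_1,\dots,\xi_N).$$
By (R2), this is a convex combination of elements of $\bar{\mathcal S}_N$. It gives positive weight to $I$ and to every $I+E_{ij}$, so it is an interior point. By (R1), it belongs to $\mathcal S_N$.

Kolmogorov's theorem now gives variables $U(y,i)$, $y\in\Delta^+$, $i\ge1$, such that distinct pairs $(y_1,i_1),\dots,(y_N,i_N)$ have copula $C_{G(y_1,\dots,y_N)}$. For fixed $y$ these variables are exchangeable. Hence the limits
$$Y_j(y)=\lim_{L\to\infty}L^{-1}\sum_{i=1}^LU(y,i)^j$$
exist almost surely, and $Y(y)\in\mathfrak M$. In a product of such averages, terms with a repeated index $i$ are negligible. Therefore
$$\mathrm E\prod_{a=1}^NY_{j_a}(y_a)=\int\prod_{a=1}^Nu_a^{j_a}\,\mathrm dC_{G(y_1,\dots,y_N)}.\tag{A.2}$$
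Since $Y$ is bounded and repetitions are allowed, (A.2) determines its law.

*Step 2: second moments.* We adapt a finite difference argument familiar from proofs of Schoenberg's theorem; see Christensen and Ressel (1978). For $0<t<1$, put $\kappa_j(t)=\int u_1^ju_2^j\,\mathrm dC_t$. Take an orthonormal basis $e_0,\dots,e_k$ with $e_0$ first. For $A\subset\{1,\dots,k\}$ and $h>0$, let
$$y_A=t^{1/2}e_0+h^{1/2}\sum_{i\in A}e_i.$$
These points lie in $\Delta^+$ if $t^{1/2}+kh^{1/2}<1$. Writing $D_h$ for the forward difference with step $h$, we obtain from (A.2)
$$0\le\mathrm E\Big\{\sum_A(-1)^{|A|}Y_j(y_A)\Big\}^2=\sum_{A,A'}(-1)^{|A|+|A'|}\kappa_j(t+h|A\cap A'|)=D_h^k\kappa_j(t).$$
For every positive integer $L$, the operator $D_h^k$ is a sum of translates of $D^k_{h/L}$. Taking $L$ large gives $D_h^k\kappa_j(t)\ge0$ whenever $t>0$ and $t+kh<1$. This extends to $t=0$ on setting $\kappa_j(0)=\kappa_j(0+)$.

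Bernstein's theorem states that a function on $[0,1)$ with nonnegative forward differences of all orders is the sum of a power series with nonnegative coefficients (Widder, 1941, Chapter IV). This gives the $a_{jk}$, and their sum is at most one because $\kappa_j\le1$. We use the series to define $\kappa_j$ on $[-1,1]$.

*Step 3: continuation to the ball.* For $|x|\le1$, let $\Psi_j(x)=\bigoplus_ka_{jk}^{1/2}x^{\otimes k}$. This Hilbert space valued map is continuous on the closed ball and real analytic in its interior. It satisfies $\langle\Psi_j(x),\Psi_j(x')\rangle=\kappa_j(x^{\mathrm T}x')$.

Let $\Delta$ be the interior of $\Delta^+$. Let $B\subset\Delta$ be an open ball so small that all inner products of its points are positive. By analyticity, a vector orthogonal to $\Psi_j(B)$ is orthogonal to every $\Psi_j(x)$. Hence the closed span of $\Psi_j(B)$ contains every $\Psi_j(x)$.

By (A.2), the map $\Psi_j(y)\mapsto Y_j(y)$, $y\in B$, extends to a linear isometry from this span into $L^2$. Let $Y_j^B(x)$ be the image of $\Psi_j(x)$. If two such balls $B$ and $B'$ intersect, then $Y^B=Y^{B'}$ by the identity theorem. Since $\Delta$ is connected and is covered by such balls, all the $Y^B$ coincide. They define an $L^2$-continuous extension of $Y$ from $\Delta$ to the closed unit ball, and this extension satisfies (ii).

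Each $Y_j(x)$ is an $L^2$ limit of linear combinations of the $Y_j(y)$, $y\in B$. The coefficients are nonrandom and depend only on $\kappa_j$, $B$ and $x$. Thus the law $Q$ of the extended field is determined by (ii) and by its law on any one ball $B$.

*Step 4: rotations.* The right side of (A.2) does not refer to the basis. By Step 3, two admissible bases whose open simplices intersect give the same $Q$.

For $O\in SO(m)$, the rotated basis is admissible, has simplex $O\Delta$, and gives the law of $x\mapsto Y(O^{-1}x)$. If $O$ is close to the identity, then $O\Delta$ intersects $\Delta$. So $Q$ is invariant under a neighborhood of the identity, and hence under the connected group $SO(m)$.

Every such simplex contains an open segment starting at the origin. Any two of them can therefore be made to intersect by a rotation. It follows that $Q$ is the same for all admissible bases.

*Step 5: recovery of the model.* Let $\Sigma\in\mathcal S_n$ with $n<m$. By (R2), $\Sigma\oplus I_{m-n}$ is the Gram matrix of an admissible basis $x_1,\dots,x_m$. In (A.2), take $N=n$ and let $y_a\to x_a$ within $\Delta$. Then $G(y_1,\dots,y_n)\to\Sigma$ within $\mathcal S_n$, and $Y_j(y_a)\to Y_j(x_a)$ in $L^2$. Thus $Y(x_a)\in\mathfrak M$ almost surely, and continuity of the model gives (iii) for these vectors. Both statements extend to all unit vectors, and to all tuples with Gram matrix $\Sigma$, by rotation invariance. $\Box$

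The next lemma describes limits of functions of Gaussian variables. It belongs to the line of results of De and Servedio (2014), Herry, Malicet and Poly (2024), Assaad (2026) and Jones (2026), and we do not claim it as new. Ultrafilter limits and a graded Hermite basis are used by Jones (2026). We include a proof because we need a single limit that works for all $\Sigma$. Fix a free ultrafilter $\mathcal U$ on $\mathbb N$.

**Lemma 2.** For $j\ge1$ and $k\ge0$, let $(g^m_{jk})_m$ be a bounded sequence in $\mathcal W_k$. There are $g_{jk}\in\mathcal H_k$, with $\|g_{jk}\|=\lim_{\mathcal U}\|g_{jk}^m\|$, such that for every correlation matrix $\Sigma$ the array $\{g^m_{jk}(\mathbf Z_i)\}_{i,j,k}$ converges in law along $\mathcal U$ to $\{g_{jk}(\mathbf Z_i)\}_{i,j,k}$.

*Proof.* All limits are along $\mathcal U$. The terms with $k=0$ are constants and converge. For $k\ge1$, let $\mathfrak F_k$ be the Hilbert space of bounded sequences in $\mathcal W_k$, with the limiting inner product, modulo null sequences.

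For $a\in\mathcal W_r$ and $b\in\mathcal W_{r'}$, the Wick product $a\diamond b$ is the projection of $ab$ on $\mathcal W_{r+r'}$. It is a bounded bilinear map, commutative and associative, so it passes to the spaces $\mathfrak F_k$. Let $\mathfrak P_k$ be the orthogonal complement in $\mathfrak F_k$ of all $a\diamond b$ with $a\in\mathfrak F_r$, $b\in\mathfrak F_{k-r}$ and $0<r<k$.

By induction on $k$, Wick products of elements of the spaces $\mathfrak P_r$, of total degree $k$, span a dense subspace of $\mathfrak F_k$. Countably many such elements suffice to approximate all the given sequences. By the Gram–Schmidt process, there are at most countable orthonormal systems $(p_{r,l})_l$ in $\mathfrak P_r$ such that each $(g_{jk}^m)_m$ is in the closed span of the Wick monomials $p^{\diamond\nu}$ of weight $k$.

We use the fourth moment theorem of Nualart and Peccati, in the multivariate form of Peccati and Tudor (Nourdin and Peccati, 2012, Theorems 5.2.7 and 6.2.3). It states that a vector of multiple Wiener integrals of fixed orders has a Gaussian limit if its covariance matrix converges and all nontrivial contractions of each kernel with itself tend to zero. This also holds along $\mathcal U$, since a failure along $\mathcal U$ would give a failure along a subsequence.

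Write $p^m_{r,l}=I_r(\tau^m)$ as a multiple integral with symmetric kernel $\tau^m$. For $0<r'<r$, regard $\tau^m$ as a Hilbert–Schmidt operator $A_m$ between the symmetric tensor powers of orders $r'$ and $r-r'$. We have
$$\langle I_r(\tau^m),I_{r'}(a)\diamond I_{r-r'}(b)\rangle=r!\,\langle\tau^m,a\otimes b\rangle.$$
Choosing unit tensors $a=a^m$ and $b=b^m$ that maximize the right side, and using $p_{r,l}\in\mathfrak P_r$, we get $\|A_m\|_{\rm op}\to0$. The corresponding contraction has norm
$$\|A_m^*A_m\|_{\rm HS}\le\|A_m\|_{\rm op}\|A_m\|_{\rm HS}\to0.$$
The variables $p^m_{r,l}(\mathbf Z_i)$ are multiple integrals on a common Gaussian space, with these same contraction norms. The covariance of $p^m_{r,l}(\mathbf Z_i)$ and $p^m_{r',l'}(\mathbf Z_{i'})$ tends to $\Sigma_{ii'}^r$ if $(r,l)=(r',l')$, and to zero otherwise. Therefore
$$\{p^m_{r,l}(\mathbf Z_i)\}_{i,r,l}\to\{Z_i^{r,l}\}_{i,r,l}\quad\text{in law}.\tag{A.3}$$
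All joint moments converge too, because $L^p$ norms are equivalent on each chaos.

Fix $\nu$ of weight $k$ and put $h^m=H_\nu(p^m)$. Its chaos expansion is $\sum_{r\le k}h^m_r$, and by the product formula its top component is $h_k^m=(p^m)^{\diamond\nu}$. Applying (A.3) with $\Sigma_{12}=t$ gives
$$\sum_{r\le k}t^r\|h_r^m\|^2=\mathrm E\{h^m(\mathbf Z_1)h^m(\mathbf Z_2)\}\to t^k\|H_\nu\|^2,\qquad 0\le t<1.$$
Hence $\|h^m_r\|\to0$ for $r<k$, so that $(p^m)^{\diamond\nu}-H_\nu(p^m)\to0$ in $L^2$.

It follows that the variables $(p^m)^{\diamond\nu}(\mathbf Z_i)$ converge jointly in law to the $H_\nu(\mathbf Z_i)$, together with their second moments. Thus $p^{\diamond\nu}\mapsto H_\nu$ extends to a linear isometry from the closed span of the monomials of weight $k$ into $\mathcal H_k$. Let $g_{jk}$ be the image of $(g^m_{jk})_m$. Approximation in $L^2$ by finite sums of monomials completes the proof. $\Box$

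We now prove the theorem.

*Sufficiency.* The distributions in (3) are consistent under permutation and marginalization. For continuity, approximate $f$ in $L^1$ by a continuous function of finitely many coordinates. The error is uniform in $\Sigma$, because the law of $(V_0,\mathbf Z_i,\varepsilon_i)$ does not depend on $\Sigma$.

*Necessity.* Call a measurable map $g=(g_j):\mathbb R^{\mathbb N\times\mathbb N}\to\mathfrak M$ a *link*. Let $P^g_\Sigma$ be the law of $n$ variables that, given $\mathbf Z_1,\dots,\mathbf Z_n$, are independent with moment sequences $g(\mathbf Z_i)$. Its mixed moments are $\mathrm E_\Sigma\prod_ig_{j_i}(\mathbf Z_i)$.

Let $\Sigma$ range over the nonsingular rational correlation matrices of all sizes. Then $P^g=(P_\Sigma^g)$ is a point in a countable product of compact metric spaces of distributions. Let $\mathcal K$ be the closure of the set of those $P^g$ for which $g$ involves only coordinates of weight one. This set is compact.

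*Step 1: every point of $\mathcal K$ is $P^g$ for some link $g$.* Suppose that $P^{g^m}\to P$, where each $g^m$ involves only weight one. Expand $g_j^m=\sum_kg_{jk}^m$ in Wiener chaos and apply Lemma 2. Since $\sum_k\|g_{jk}\|^2\le1$, we may define $g_j=\sum_kg_{jk}$.

For $0<t<1$, the terms of $T_tg_j^m$ of degree above $L$ have total norm at most $t^L$, and the same is true for $T_tg_j$. Hence, for every correlation matrix,
$$\{T_tg^m(\mathbf Z_i)\}_i\to\{T_tg(\mathbf Z_i)\}_i\quad\text{in law along }\mathcal U.\tag{A.4}$$
By (A.1) and convexity, $T_tg^m$ takes values in $\mathfrak M$. As $\mathfrak M$ is closed, so does $T_tg$ almost everywhere. Letting $t\to1$ shows that $g$ is a link, after a change on a null set.

Given a nonsingular $\Sigma$, choose $t<1$ such that dividing its off-diagonal entries by $t^2$ gives a correlation matrix $\Sigma'$. By (A.1),
$$\mathrm E_\Sigma\prod_ig_{j_i}(\mathbf Z_i)=\mathrm E_{\Sigma'}\prod_iT_tg_{j_i}(\mathbf Z_i),$$
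and the same identity holds for $g^m$. All factors lie in $[0,1]$, so (A.4) gives $P_\Sigma=P^g_\Sigma$.

*Step 2: the model is a mixture over $\mathcal K$.* Let $Y^m$ be the field of Lemma 1 in dimension $m$. It is continuous in probability, so we may take a jointly measurable version. Define the random link $g^m(z)=Y^m(\zeta/|\zeta|)$, where $\zeta=(z^{1,1},\dots,z^{1,m})$. Let $\pi_m$ be the law of $P^{g^m}$ on $\mathcal K$.

Fix a rational $\Sigma\in\mathcal S_n$ and exponents $j_1,\dots,j_n$. For $m>n$, property (i) shows that $\mathrm E\prod_iY^m_{j_i}(x_i)$ is a function $M_m$ of the Gram matrix of the $x_i$. The corresponding moment of $\int P_\Sigma\,\pi_m(\mathrm dP)$ equals $\mathrm E\,M_m(\hat\Sigma_m)$, where $\hat\Sigma_m$ is the Gram matrix of the normalized vectors $(Z_i^{1,1},\dots,Z_i^{1,m})$. By the law of large numbers, $\hat\Sigma_m\to\Sigma$ almost surely.

Let $x_i$ and $\hat x_i$ be the columns of $\Sigma^{1/2}$ and $\hat\Sigma_m^{1/2}$, padded with zeros. Property (ii), with $\kappa_0=1$, gives
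$$|M_m(\hat\Sigma_m)-M_m(\Sigma)|\le\sum_i\{2\kappa_{j_i}(1)-2\kappa_{j_i}(x_i^{\mathrm T}\hat x_i)\}^{1/2}\to0,$$
because the $\kappa_j$ are continuous and do not depend on $m$. By (iii), $M_m(\Sigma)$ is the moment of $C_\Sigma$. If $\pi$ is a subsequential weak limit of $\pi_m$, we conclude that
$$C_\Sigma=\int_{\mathcal K}P_\Sigma\,\pi(\mathrm dP)\qquad\text{for all $n$ and all rational }\Sigma\in\mathcal S_n.\tag{A.5}$$

*Step 3: construction of $f$.* Links modulo $\mu$-null sets form a Polish space under convergence in probability. The map $g\mapsto P^g$ is continuous, and its image contains $\mathcal K$ by Step 1. By the Jankov–von Neumann theorem, a continuous map between Polish spaces has a universally measurable right inverse on its image (Kechris, 1995, Theorem 18.1). Hence $\pi$ is the image of a probability measure on links.

That measure is the law of $g_{V_0}$ for some Borel map $v\mapsto g_v$. We may choose $g_v(z)$ jointly measurable in $(v,z)$. Let $f(v,z,\cdot)$ be the quantile function of the distribution with moments $g_v(z)$. Then (A.5) is exactly (3) for rational $\Sigma\in\mathcal S_n$. These matrices are dense in $\mathcal S_n$ by (R1), since $\bar{\mathcal S}_n$ has a nonempty interior. Both sides are continuous in $\Sigma$, so (3) holds on all of $\mathcal S_n$.

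*Uniqueness of the extension.* Apply Lemma 1 to any extension of the model to all nonsingular matrices. The law $Q$ may be computed from an orthonormal basis. By Step 1 of that lemma, this computation uses only matrices in the original sets $\mathcal S_N$. Property (iii) then determines every copula of the extension. $\Box$

### Proof of Theorem 2

Let $O_\rho$ be the ordinary Ornstein–Uhlenbeck operator on $L^2(\mu)$, which gives correlation $\rho$ to every coordinate. The inequality of Borell (1985) states that
$$\langle g,O_\rho h\rangle\le C_\rho^{\mathrm N}\Big(\int g\,\mathrm d\mu,\int h\,\mathrm d\mu\Big)\tag{A.6}$$
for indicator functions $g$ and $h$ of finitely many coordinates. It extends to $[0,1]$-valued functions, one argument at a time, because these are weak limits of indicators. It then extends to infinitely many coordinates by $L^2$ approximation.

(a) Condition on $V_0=v$ and put $g_i(z)=\mathrm{pr}\{f(v,z,\varepsilon_1)\le u_i\}$. The conditional probability of $\{U_1\le u_1,U_2\le u_2\}$ is $\langle g_1,T_\rho g_2\rangle$. Write $T_\rho=O_\rho T'$, where the Mehler operator $T'$ gives correlation $\rho^{k-1}$ to coordinates of weight $k$. The function $T'g_2$ has values in $[0,1]$ and mean $F(u_2\mid v)$. Applying (A.6) and averaging over $v$ gives (4).

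In the monotone case, both events are lower half-lines in $Z^{1,1}$ given $V_0$, so equality holds. At $\rho=0$, the variables $U_1$ and $U_2$ are independent given $V_0$, and so
$$C_0(u,u)-u^2=\mathrm{var}\{F(u\mid V_0)\}.\tag{A.7}$$
If $C_0$ is the independence copula, then $F(u\mid V_0)=u$ almost surely, and (4) becomes $C_\rho\le C^{\mathrm N}_\rho$.

(b) The operator $T_\rho$ fixes constants and has nonnegative eigenvalues. Hence $\langle g,T_\rho g\rangle\ge(\int g\,\mathrm d\mu)^2$, which gives the first inequality.

Put $p=F(q\mid V_0)$, and let $\mathrm E^*$ denote expectation under the probability measure with density $p/q$. By (A.7), $\mathrm E^*p=\lambda^q_L(0)$. By (4) and Jensen's inequality,
$$\lambda_L^q(\rho)\le\mathrm E^*\psi_\rho(p)\le\bar\psi_\rho(\mathrm E^*p).$$

Finally, Nelson's hypercontractive inequality states that $\|O_{\sqrt\rho}\,h\|_2\le\|h\|_{1+\rho}$ (Nourdin and Peccati, 2012, Section 2.8). For a half-space of measure $a$, it gives $C_\rho^{\mathrm N}(a,a)\le a^{2/(1+\rho)}$. Thus the concave function $a^{(1-\rho)/(1+\rho)}$ dominates $\psi_\rho$, and hence also $\bar\psi_\rho$.

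(c) The function $\psi_\rho$ is continuous, with $\psi_\rho(0)=0$ and $\psi_\rho(1)=1$. Among random variables $P\in[0,1]$ with mean $a$, one supported on $\{0,1\}$ has $\mathrm E\psi_\rho(P)=a$. Another, with at most two values, has $\mathrm E\psi_\rho(P)=\bar\psi_\rho(a)$. A mixture gives a finitely supported $P$ with $\mathrm EP=a$ and $\mathrm E\psi_\rho(P)=b$.

Let $V_0$ encode $P$ and an independent $U(0,1)$ variable $R$. Define
$$X_i=\begin{cases}\varepsilon_i,&P=0,\\ RP,&P>0,\ \Phi(Z_i^{1,1})\le P,\\ 1+\varepsilon_i,&P>0,\ \Phi(Z_i^{1,1})>P.\end{cases}$$
The distribution of $X_i$ is continuous, so its copulas form a model. For small $q$ and $\Sigma_{12}=t\in[0,1)$,
$$\mathrm{pr}(X_1\le q)=q,\qquad \mathrm{pr}(X_1\le q,X_2\le q)=q\,\mathrm E\psi_t(P)+q^2\,\mathrm{pr}(P=0).$$
Therefore $\lambda_L(t)=\mathrm E\psi_t(P)$. This equals $a$ at $t=0$ and $b$ at $t=\rho$.

The exponent is optimal because $\bar\psi_\rho\ge\psi_\rho$ and $\log\psi_\rho(a)/\log a\to(1-\rho)/(1+\rho)$ as $a\to0$ (Ledford and Tawn, 1996). $\Box$

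### Proof of Proposition 2

Subtract the mean $c$. Let $f_k(v,\cdot)$ be the projection of $z\mapsto\int_0^1f(v,z,e)\,\mathrm de$ on $\mathcal H_k$. For $0<\rho<1$, the assumption reads
$$\sum_{k\ge0}\rho^k\,\mathrm E\|f_k(V_0,\cdot)\|^2=\rho\,\mathrm EX_1^2.$$
Hence $\mathrm E\|f_1(V_0,\cdot)\|^2=\mathrm EX_1^2$, and $X_i=f_1(V_0,\mathbf Z_i)$ almost surely. Elements of $\mathcal H_1$ are linear in the coordinates of weight one. Given $V_0$, the vector $(X_i)$ is therefore normal with covariance $R^2\Sigma$, where $R=\|f_1(V_0,\cdot)\|$.

In particular, $X_1$ is unbounded. Spearman's correlation is the correlation of the bounded variables $U_i$, so it cannot equal $\rho$ throughout $(0,1)$. Kendall's $\tau$ is the correlation of the bounded variables $\mathrm{sign}(U_i-\tilde U_i)$, where $\tilde U$ is an independent copy of $U$. These variables have the required form after merging the two factors, the two Gaussian arrays and the two nuggets. The same conclusion follows. $\Box$

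### Proof of Proposition 3

Since $\lambda_L^q(\rho)$ has a positive limit, $\delta>0$ for small $q$. By (A.7) and (5),
$$\mathrm{var}\{F(q\mid V_0)\}=q\{\lambda_L^q(0)-q\}\ge\delta.$$
The average in (a) has conditional mean $F(q\mid V_0)$, so its variance is at least $\delta$. This holds for every choice of locations. Spatial averages of the indicator therefore cannot converge to $q$ in $L^2$, as ergodicity would require.

For (b), keep $f$ and give the factor the density $1+F(q\mid v)-q$, which lies between $0$ and $2$. This bounds the likelihood ratio on any set of locations and preserves continuity of the margins. The new marginal probability is $q+\mathrm{var}\{F(q\mid V_0)\}\ge q+\delta$. $\Box$
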